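# Prediction intervals with exact coverage given both the features and the true value: existence, cost and limits for a known distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional coverage; Forest attribute map; Prediction interval; Probability matching; Regression to the mean; Worst-slab coverage

## Abstract

The prediction intervals of forest attribute maps are evaluated in strata of the features, of the interval length and of the true value. We ask whether one interval can have exactly the nominal coverage in all of them. The joint distribution is taken as known, the response is continuous, and the nominal coverage exceeds one half. We prove that randomized intervals with this property exist once the features are sufficiently accurate. The conditions are that the predictive distributions approach a location family, smoothly and with uniform tail control, and that the response density becomes locally flat. For regression with small, smooth, log-concave errors we determine the smallest limiting length. For the bivariate normal distribution there is a critical correlation, strictly below one, which separates existence from nonexistence. At 90% coverage, existence requires $R^2>0.60$. The main theorem also gives intervals that are both exact posterior intervals and exact confidence intervals, for a fixed smooth proper prior, in regular one-parameter models at every sufficiently large sample size. Their coverage is exact on any prescribed compact parameter set, and on the whole line under uniform conditions. Finally, we show that nonrandom intervals with increasing endpoints cannot achieve this in general.

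## 1. Introduction

Forest attribute maps are often consulted to find unusual stands, and these are the stands that the maps describe worst. A prediction that is unbiased given the remotely sensed features tends to be too low where the true value is large and too high where it is small (Ståhl et al., 2024). For point predictions this cannot be repaired. A square-integrable prediction that is unbiased both given the features and given the true value must be free of error (Blackwell and Girshick, 1954).

Kuronen et al. (2025) equipped $k$-nearest neighbor maps with conformal prediction intervals. They ranked the procedures by a score (their Eq. (15)) that combines the interval score with four versions of worst-slab coverage (Cauchois et al., 2021). The four versions stratify by the features, the northing, the interval length and the true value. An ideal interval for the predictive distribution is right in the first three directions, but generally not in the fourth. It is therefore natural to ask whether any interval is right in all four.

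Conformal prediction can provide coverage within classes of the response (Vovk, 2013) or within finitely many overlapping feature groups (Gibbs et al., 2023). The familiar limits on conditional coverage (Vovk, 2013; Barber et al., 2021) arise because the distribution is unknown. Our question comes before estimation, as it concerns the existence of the target. If arbitrary measurable sets are allowed, events independent of both coordinates were constructed by Romanovskii and Sudakov (1965). The difficulty is to obtain intervals, and short ones.

The question has a long history in another language. If the response is a parameter and the features are a sample, we are asking for a posterior interval that is also a confidence interval. Exact agreement is classical for location models with an improper flat prior (Lindley, 1958). Otherwise one usually selects the prior, either to obtain asymptotic agreement (Welch and Peers, 1963) or to obtain finite-sample coverage on finite or compact parameter spaces (Müller and Norets, 2016; Duanmu et al., 2023). The work closest to ours is that of Severini (1993) and Sweeting (1999). They keep an arbitrary smooth prior and shift the posterior interval so that the coverage error is of higher order, $O(n^{-2})$ in the latter work. We use the same freedom to shift the interval. To our knowledge, it was not known that the error can be made zero.

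Our aim is to establish when exact coverage in both directions is possible and what it costs. First, we prove a general existence theorem for sufficiently accurate features (Section 4.1). Second, we find the optimal limiting length in regression with small errors (Section 4.2). Third, we show that the normal model has a critical correlation (Section 4.3). Fourth, we derive exact agreement between Bayesian and frequentist intervals in regular one-parameter models with large samples (Section 4.4). Our intervals contain a random shift, whose role is explained in Section 4.5.

## 2. Setting

### 2.1. Doubly valid intervals

Let $X$ denote the features, which may take values in any standard Borel space, and let $Y$ be the response. Given $X=x$, the response has density $p_x$, distribution function $F_x$ and quantile function $Q_x$. We assume that the $p_x$ are positive and continuously differentiable on a common open interval, and that the response density $f(y)=Ep_X(y)$ is finite. Conditioning on $Y=y$ is denoted by $P_y$ and $E_y$, so that $E_y[h(X)]=E[h(X)p_X(y)]/f(y)$.

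Fix $0<\alpha<1/2$ and put $\beta=1-\alpha$. The intervals with coverage $\beta$ given $X=x$ are

$$I(x,t)=[Q_x(t),\,Q_x(t+\beta)],\qquad 0\le t\le\alpha. \tag{1}$$

An *interval rule* draws the lower tail probability $T$ from a distribution depending on $X$, using independent randomization, and reports $I(X,T)$. Its coverage given the true value is

$$c(y)=P_y\big(y\in I(X,T)\big).$$

We call the rule *doubly valid* if $c(y)=\beta$ for almost every $y$.

Every rule has coverage $\beta$ given both $X$ and $T$, and hence also given the reported interval. The randomization therefore cannot trade intervals that are too short against intervals that are too long. If the location is included in $X$, a doubly valid rule gives the value $\beta$ to the population versions of all four worst-slab coverages of Kuronen et al. (2025). Double validity is unaffected by continuous, strictly increasing transformations of the response.

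### 2.2. Accurate features

Let $\xi$ have mean zero, distribution function $G$ and a positive, continuously differentiable density $g$ on $\mathbb R$. Consider a sequence of joint distributions, indexed by $n$, in which the response is measured in units of the prediction error. Let $J_n$ be closed intervals of response values. The main case is $J_n=\mathbb R$. We suppress the index $n$ where possible and assume the following for every sequence $y_n\in J_n$.

* **(A1)** $f(y_n+h)/f(y_n)\to1$, uniformly for bounded $h$.
* **(A2)** Under $P_{y_n}$, the random function $h\mapsto F_X(y_n+h)$ converges in distribution to $h\mapsto G(\xi+h)$ in $C^2[-M,M]$, for every $M$.
* **(A3)** Under $P_{y_n}$, each of the variables

$$p_X(y_n),\qquad \frac{|p_X'(y_n)|}{p_X(y_n)},\qquad \frac{\min\{F_X(y_n),1-F_X(y_n)\}}{p_X(y_n)}$$

is asymptotically uniformly integrable.

For variables $Z_n\ge0$, the last property means that $\limsup_nE[Z_n1(Z_n>M)]\to0$ as $M\to\infty$. Sections 4.2 and 4.4 give concrete models satisfying these conditions. The letter $C$ denotes a positive constant that may change between occurrences.

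## 3. Methods

### 3.1. The coverage surplus

We describe the error of a rule by its *surplus*

$$\Psi(y)=\int_{-\infty}^y(c(v)-\beta)f(v)\,dv .$$

A rule is doubly valid if and only if its surplus vanishes. If $T$ has the continuous distribution function $\Pi_x$ given $X=x$, then Eq. (1) gives

$$\Psi(y)=E\,H_X(F_X(y)),\qquad H_x(v)=\int_0^v\{\Pi_x(t)-\Pi_x(t-\beta)-\beta\}\,dt. \tag{2}$$

Since $H_x(0)=H_x(1)=0$, we have $|H_x(v)|\le\min(v,1-v)$. Thus the surplus at $y$ comes essentially from those features that leave it uncertain whether $Y$ is below or above $y$.

### 3.2. The balanced interval

Put $l(t)=G^{-1}(t)$ and $u(t)=G^{-1}(t+\beta)$. The function

$$b(t)=\int_{l(t)}^{u(t)}e\,g(e)\,de$$

has derivative $u(t)-l(t)>0$ and satisfies $b(0)<0<b(\alpha)$. Let $t^*$ be its root. We call $[l^*,u^*]=[l(t^*),u(t^*)]$ the *balanced interval*, because the errors that it covers have mean zero. The same condition defines two-sided unbiased tests in exponential families (Lehmann and Romano, 2005). For symmetric errors, $t^*=\alpha/2$.

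### 3.3. Correcting the coverage at one endpoint

Shifting an interval adds coverage at one endpoint and removes it at the other. An error corrected at one response value therefore reappears at another. Our construction avoids this by shifting intervals of several lengths.

Let $\kappa$ be a smooth probability density of lengths with compact support. Weight the shifts of the intervals $[a,a']$ by

$$k(a,a')=\frac{\partial}{\partial a'}\{\kappa(a'-a)\Psi(a')\}. \tag{3}$$

Then $\int k\,da=\Psi'(a')$ and $\int k\,da'=0$. The desired change occurs at the upper endpoints, and the changes at the lower endpoints cancel. The proofs show that corrections of this kind can be made while keeping all probabilities nonnegative.

## 4. Results

### 4.1. Existence of doubly valid intervals

Our main result turns approximate validity into exact validity. It is proved in Appendix A.

**Theorem 1.** *Assume (A1)–(A3). For every sufficiently large $n$ there is a rule with bounded intervals such that*

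$$c(y)=1-\alpha\quad\text{whenever }[y-10,y+10]\subset J_n. \tag{4}$$

*In particular, the rule is doubly valid if $J_n=\mathbb R$. The rules can be chosen so that*

$$\sup_xE\big(|l(T)-l^*|+|u(T)-u^*|\;\big|\;X=x\big)\to0. \tag{5}$$

By Eq. (5), the random shift disappears in the limit.

### 4.2. The cost in interval length

The next result concerns location and scale models, which underlie normalized conformity scores. In part (a), $X$ can be read as the conditional mean computed from the full set of features. The proof is in Appendix B.

**Theorem 2.** *Let $\xi$ be as in Section 2.2 and independent of $X$.*

*(a) Let $Y=X+\sigma s(X)\xi$, where $X$ has a positive density $w$ on $\mathbb R$ and $\log w$ is Lipschitz. Suppose that $s$ is continuously differentiable and positive, that $s$, $1/s$ and $s'$ are bounded, and that $g(e)+|g'(e)|\le C\exp(-|e|/C)$. For all sufficiently small $\sigma>0$ there is a rule with $c(y)=\beta$ at every $y$. Its expected length given $X=x$ is*

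$$\sigma s(x)\{u^*-l^*+o(1)\}$$

*as $\sigma\to0$, uniformly in $x$.*

*(b) Let $Y=\mu(X)+s(X)\xi$ with arbitrary features, $s>0$ and $Es(X)<\infty$. Suppose that $1/g$ is convex, as it is when $g$ is log-concave. Every randomized prediction set with coverage $\beta$ both given $X$ and given $Y$ has expected Lebesgue measure at least $(u^*-l^*)Es(X)$.*

When both parts apply, the rules in (a) are asymptotically shortest, even in comparison with sets that are not intervals. For symmetric errors, exact coverage given the true value then costs nothing to first order. If $g(l^*)\ne g(u^*)$, the balanced interval is not the shortest interval of probability $\beta$, and exactness costs a constant factor however small $\sigma$ is.

### 4.3. The critical correlation in the normal model

A normal distribution of $X$ is not covered by Theorem 2(a), because regression to the mean is unbounded in its tails. For a nondegenerate bivariate normal pair, the usual prediction interval has $c(y)\to0$ as $|y|\to\infty$. When the correlation is high enough, this failure too can be removed completely.

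Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $z=\Phi^{-1}(1-\alpha)$ and $\bar z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 3.** *(a) For each $\eta>0$ there is $\delta=\delta(\alpha,\eta)>0$ with the following property. Let $Y=X+\sigma\xi$, where $\xi$ is standard normal and independent of $X$. Let $X$ have density $\exp(-V)$ with $V\in C^2(\mathbb R)$ and $\sigma^2|V''|\le\delta$. Then there is a rule with $c(y)=\beta$ at every $y$. Its endpoints are always within $\eta\sigma$ of those of the interval of the form (1) with midpoint $x+\sigma^2V'(x)/2$.*

*(b) There is a number $\rho^*=\rho^*(\alpha)$ satisfying*

$$z/\bar z\le\rho^*<1 \tag{6}$$

*such that a bivariate normal distribution with correlation $\rho$ has a doubly valid rule if $\rho^*<|\rho|<1$, and has none if $|\rho|<\rho^*$. As $|\rho|\to1$, the rules can be chosen so that their expected length, divided by that of the usual interval, tends to one.*

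The proof is in Appendix C. For $\alpha=0.1$, the lower bound in Eq. (6) is $0.779$, which corresponds to $R^2=0.607$. In the bivariate normal case, the midpoint in (a) lies halfway between the two regression lines.

### 4.4. Exact posterior intervals with exact frequentist coverage

Let $X$ consist of $n$ independent observations with positive density or probability function $\exp(\ell_\theta)$, where $\theta$ belongs to an open interval $\Theta$. Assume that $\ell_\theta$ is three times continuously differentiable in $\theta$. We use the parametrization with unit Fisher information and assume the usual identities

$$E_\theta\dot\ell_\theta=0,\qquad E_\theta\dot\ell_\theta^2=-E_\theta\ddot\ell_\theta=1.$$

Assume also that there are estimators with

$$P_\theta(\sqrt n\,|\hat\theta_n-\theta|\ge h)\le C\exp(-h/C)\quad\text{for all }n,\ \theta\in\Theta,\ h>0. \tag{7}$$

We call the model *regular on* $K\subset\Theta$ if, for some $r>0$,

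$$\sup_{\theta\in K}E_\theta\Big(|\dot\ell_\theta|^3+\ddot\ell_\theta^{\,2}+\sup_{|v|\le r}|\dddot\ell_{\theta+v}|\Big)<\infty .$$

**Theorem 4.** *In this setting, let $w$ be a positive, continuously differentiable, proper prior density. Suppose that either*

*(i) the model is regular on every compact subset of $\Theta$, and $K$ is such a subset, or*

*(ii) $K=\Theta=\mathbb R$, the model is regular on $\mathbb R$, and $w'/w$ is bounded.*

*For every sufficiently large $n$ there is a randomized interval whose posterior probability is always exactly $1-\alpha$ and whose frequentist coverage is exactly $1-\alpha$ at every $\theta\in K$. Its two posterior tail probabilities tend to $\alpha/2$ in probability, uniformly in the data.*

The proof is in Appendix D. Case (i) includes the Bernoulli and Poisson models with any beta or gamma prior, respectively. Case (ii) includes a normal mean and the logarithm of an exponential mean, with any Student or logistic prior. In these examples, Eq. (7) follows from Chernoff's bound.

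### 4.5. The role of randomization

Suppose that the features contain a continuous component that is independent of the pair consisting of the response and its predictive distribution. That component can supply the random shift, and the interval is then a function of the data. This applies to a nondegenerate normal model with at least two features. It also applies to a normal sample of size at least two.

The shift cannot in general be replaced by a monotone band. By an *increasing band* we mean nonrandom intervals $[L(x),U(x)]$ for which $L$ and $U$ are increasing bijections of $\mathbb R$.

**Theorem 5.** *Let $p$ be a positive continuous density on $\mathbb R^2$ with continuous marginal densities. It has at most one doubly valid increasing band. If it has one, there is a smooth, compactly supported function $k$ with zero marginals such that $p+\varepsilon k$ has none, for every sufficiently small $\varepsilon>0$.*

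The proof is in Appendix E. Sufficiently small perturbations of this kind preserve (A1)–(A3) in the models of Theorem 2(a). Theorem 1 would therefore be false for increasing bands.

## 5. Discussion

Intervals behave differently from point predictions. An imperfect point prediction cannot be unbiased in both directions, but under our conditions an interval can have exact coverage in both. It uses the division of the miss probability between its two tails to offset regression to the mean.

The results help to interpret the score of Kuronen et al. (2025). In a normal model with $R^2\le0.60$, every 90% interval with exact coverage given the features overcovers the responses near the median (Appendix C). It must then undercover the responses on one side of them. A low worst-slab coverage with respect to the response may thus reflect weak features and need not indicate a poor calibration method. With sufficiently strong features the conflict disappears, and Theorems 2 and 3 identify the interval that a method should aim at.

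Our results have three main limitations. First, the joint distribution is known. This is the usual situation in Theorem 4, but in mapping the distribution must be estimated, and we claim no distribution-free guarantee. Second, responses with an atom at zero, such as broadleaved volume, are not covered. Third, we have not computed how accurate the features must be. In particular, we give neither the value of $\rho^*$ nor a numerical upper bound below one.

## Appendix A. Proof of Theorem 1

We start from a rule with small surplus and remove the surplus by a contraction argument. Control of the highest derivative comes from an expanding map between the two endpoints, an idea borrowed from Lasota and Yorke (1973).

For a function with a locally Lipschitz derivative, put

$$\|\Psi\|=\max_{j=0,1,2}\ \operatorname*{ess\,sup}_{y\in J_n}\frac{|\Psi^{(j)}(y)|}{f(y)} .$$

Convergence along every sequence $y_n\in J_n$ is the same as uniform convergence on $J_n$. For large $n$, each differentiated integrand below has absolute expectation at most $Cf(y)$, and $f$ is locally bounded on $J_n$ by (A1). Fubini's theorem therefore justifies the differentiations, everywhere for first derivatives and almost everywhere for second derivatives.

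### A.1. The starting rule

Put $d=u-l$. Since $\liminf_{e\to-\infty}g(e)=0$ and $u(0)$ is finite, there is a nondegenerate compact interval $S\subset(0,\alpha)$ on which

$$\vartheta(t):=\frac{g(l(t))}{g(u(t))}\le\frac18. \tag{A.1}$$

On $S$ we have $d'=1/g(u)-1/g(l)<0$.

Fix $\eta>0$. Choose a smooth probability density $\pi$, compactly supported in $(0,\alpha)$ and positive on $S$, such that

$$\int b\,\pi=0,\qquad\int(|l-l^*|+|u-u^*|)\,\pi\le\eta. \tag{A.2}$$

To obtain it, mix two narrow bumps on opposite sides of $t^*$ with a sufficiently small multiple of a density positive on $S$.

Let $\Pi$ be the distribution function of $\pi$ and use it for every $x$. Write $H$ and $\Psi_0$ for the resulting functions in Eq. (2). By (A2) and (A3), uniformly in $y\in J_n$,

$$\begin{aligned}
\Psi_0/f&=E_y[H(F_X)/p_X]\to\int H(G(e))\,de=-\int b\,\pi=0,\\
\Psi_0'/f&=E_y[H'(F_X)]\to H(1)-H(0)=0,\\
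\Psi_0''/f&=E_y[H''(F_X)p_X+H'(F_X)p_X'/p_X]\to\int\{H'(G)g\}'=0 .
\end{aligned}$$

The first line uses integration by parts and $E\xi=0$. In the last line, (A3) and Fatou's lemma show that $g'$ is integrable, so $g$ vanishes at infinity. Hence $\|\Psi_0\|\to0$.

### A.2. The correction operator

Let $\kappa$ be a smooth probability density supported in the interior of $d(S)$. Define $\omega_0=\kappa(d)|d'|$ and $\omega_1=\kappa'(d)|d'|$ on $S$, and set both to zero elsewhere. They are continuously differentiable, with $\int\omega_0=1$ and $\int\omega_1=0$.

Choose $M$ so that $l(S)$ and $u(S)$ lie in $(-M+1,M-1)$, and put $\mu(x)=Q_x(1/2)-G^{-1}(1/2)$. By (A2), the variable $y_n-\mu(X)$ converges in distribution to $\xi$ under $P_{y_n}$. Also by (A2), there are $\gamma_n\to0$ such that the sets

$$\mathcal G=\{x:\|F_x(\mu(x)+\cdot)-G\|_{C^2[-M,M]}\le\gamma_n\}$$

satisfy $\inf_{y\in J_n}P_y(\mathcal G)\to1$.

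Let $\mathcal B$ be the Banach space of functions on $\mathbb R$ that have a locally Lipschitz derivative, vanish outside $J_n$ and have finite norm. For $\Psi\in\mathcal B$ define, with $U=Q_x(t+\beta)$,

$$W(x,t)=1_{\mathcal G}(x)\,\frac{\omega_0(t)\Psi'(U)+\omega_1(t)\Psi(U)}{f(\mu(x))}$$

for $t\in S$, and $W=0$ otherwise. For $x\in\mathcal G$, $t\in S$ and large $n$, we have $|U-\mu(x)|\le M$ and $p_x(U)\ge1/C$. Thus (A1) gives

$$|W|+|\partial_tW|\le C\|\Psi\|. \tag{A.3}$$

By Eq. (2), replacing $\Pi(t)$ with $\Pi(t)+W(x,t)$ adds

$$\mathcal T\Psi(y)=E\int_{F_X(y)-\beta}^{F_X(y)}W(X,t)\,dt$$

to the surplus.

### A.3. The main estimate

We claim that

$$\limsup_{n\to\infty}\ \sup_{\Psi\in\mathcal B,\ \|\Psi\|\le1}\|\mathcal T\Psi+\Psi\|\le\frac14. \tag{A.4}$$

Take any sequences $y=y_n\in J_n$ and $\Psi=\Psi_n$ with $\|\Psi_n\|\le1$. By (A1) and the Arzelà–Ascoli theorem, we may assume that

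$$R_n(h)=\Psi(y+h)/f(y)$$

converges locally in $C^1$ to a function $R$ with $|R''|\le1$ almost everywhere. All integrands below vanish unless $X\in\mathcal G$ and $|y-\mu(X)|\le M$. On that event they are bounded, and $f(y)/f(\mu(X))\to1$ uniformly. We may therefore pass to the limit using (A2) in every term that does not contain $R_n''$.

For the function itself, substitute $a=l(t)-e$ and $a'=u(t)-e$. The Jacobian is $|d'(t)|$, so

$$\begin{aligned}
\frac{\mathcal T\Psi(y)}{f(y)}&\to\iint_{l(t)<e<u(t)}\{\omega_0(t)R'(u(t)-e)+\omega_1(t)R(u(t)-e)\}\,dt\,de\\
&=\iint_{a<0<a'}\frac{\partial}{\partial a'}\{\kappa(a'-a)R(a')\}\,da'\,da=-R(0).
\end{aligned}$$

Hence $(\mathcal T\Psi+\Psi)(y)/f(y)\to0$.

For the derivatives, write

$$(\mathcal T\Psi)'=B-A_0\Psi'-A_1\Psi, \tag{A.5}$$

where

$$A_i(y)=E\Big[1_{\mathcal G}(X)\frac{p_X(y)\,\omega_i(F_X(y)-\beta)}{f(\mu(X))}\Big],\qquad B(y)=E[p_X(y)W(X,F_X(y))].$$

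We have $A_i\to\int\omega_i$ and $A_i'\to\int\{g\,\omega_i(G-\beta)\}'=0$. Further, $B/f\to\int\Gamma$, where

$$\Gamma(e)=g(e)\{\omega_0R'(d)+\omega_1R(d)\}$$

and $\omega_i$, $d$ and $\vartheta$ are from now on evaluated at $t=G(e)$. This limit equals $\int(\kappa R)'=0$. Hence $(\mathcal T\Psi+\Psi)'(y)/f(y)\to0$.

It remains to bound $B'/f$. The interval starting at $y$ ends at $\bar y=Q_X(F_X(y)+\beta)$, and $d\bar y/dy=p_X(y)/p_X(\bar y)$. The only term of $B'/f$ containing a second derivative of $\Psi$ is therefore

$$E_y\Big[1_{\mathcal G}(X)\frac{f(y)}{f(\mu(X))}\,\omega_0(F_X(y))\,\frac{p_X(y)}{p_X(\bar y)}\,R_n''(\bar y-y)\Big].$$

By Eq. (A.1) and $\int\omega_0=1$, its absolute value is at most $1/8+o(1)$. The sum of the other terms converges to

$$N=\int\Big\{\frac{d(g\omega_0)}{de}R'(d)+\frac{d(g\omega_1)}{de}R(d)+g\vartheta\omega_1R'(d)\Big\}\,de .$$

The derivative of $d(G(e))$ is $\vartheta-1$. Consequently,

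$$N+\int g\vartheta\omega_0R''(d)\,de=\int\Gamma'+\int(\kappa R')'=0,$$

because $\Gamma$ and $\kappa R'$ are Lipschitz and compactly supported. Thus $|N|\le1/8$ and $\limsup|B'|/f\le1/4$. Differentiating Eq. (A.5) now proves Eq. (A.4).

### A.4. Removing the surplus

Choose $\chi\in C^2(\mathbb R)$ with support in $J_n$, with $0\le\chi\le1$ and $|\chi'|,|\chi''|\le1/3$, and equal to one near every $y$ in Eq. (4). If $J_n=\mathbb R$, take $\chi=1$. Multiplication by $\chi$ at most doubles the norm. By Eq. (A.4), the map

$$\Psi\mapsto\chi\,(\Psi_0+\Psi+\mathcal T\Psi)$$

is a contraction of $\mathcal B$ with constant $2/3$ for large $n$. Its fixed point satisfies $\|\Psi\|\le6\|\Psi_0\|\to0$.

Since $\pi$ is bounded below on $S$, Eq. (A.3) shows that $\Pi+W(x,\cdot)$ is a distribution function for every $x$ when $n$ is large. The surplus of this rule is $\Psi_0+\mathcal T\Psi$, which vanishes where $\chi=1$. Its derivative is $(c-\beta)f$, so Eq. (4) follows.

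By Eqs. (A.2) and (A.3), the supremum in Eq. (5) is at most $\eta+o(1)$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎

## Appendix B. Proof of Theorem 2

(a) Take any sequence $\sigma\to0$ and transform the response to $\tilde y=\sigma^{-1}\int_0^y dv/s(v)$. Then $F_x=G(Z)$ with $Z=(y-x)/(\sigma s(x))$. The derivatives of $Z$ with respect to $\tilde y$ are

$$Z'=s(y)/s(x),\qquad Z''=\sigma s'(y)s(y)/s(x).$$

Write $x=y-\sigma s(y)e$. For bounded $e$ we have $(Z,Z',Z'')\to(e,1,0)$, uniformly in $y$. For all $e$ we have $|Z|\ge|e|/C$ and $|\log(w(x)/w(y))|\le C\sigma|e|$.

By dominated convergence, the transformed response has density $\sigma s(y)w(y)(1+o(1))$, and the conditional law of $e$ tends to $G$ in total variation. Both statements are uniform in $y$, which gives (A1) and (A2) with $J_n=\mathbb R$. The three variables in (A3) are bounded for bounded $e$, and their products with $p_x$ are at most $C\exp(-|e|/C)$. This gives (A3).

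Theorem 1 now applies. In the original units the interval is $x+\sigma s(x)[l(T),u(T)]$, so Eq. (5) gives its expected length.

(b) Let $A$ be the prediction set, and let $\tau_N$ denote truncation to $[-N,N]$. The two coverage properties give

$$E\big[\{1(Y\in A)-\beta\}\{\tau_N(Y)-\tau_N(\mu(X))\}\big]=0 .$$

The second factor is bounded in absolute value by $s(X)|\xi|$. Letting $N\to\infty$, and using the coverage given $X$ once more, we get

$$E[1(Y\in A)s(X)\xi]=0,\qquad E[1(Y\in A)s(X)]=\beta Es(X).$$

The same identities hold for $A^*=\mu(X)+s(X)[l^*,u^*]$.

Let $a_0+a_1e$ be the line that meets $1/g$ at $l^*$ and $u^*$. By convexity,

$$s(X)\{1(Y\in A)-1(Y\in A^*)\}\{1/g(\xi)-a_0-a_1\xi\}\ge0 .$$

Take expectations, as in the Neyman–Pearson lemma. The terms with $a_0$ and $a_1$ cancel, and $E[1(Y\in A)s(X)/g(\xi)]$ is the expected measure of $A$. ∎

## Appendix C. Proof of Theorem 3

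We may take $\sigma=1$ and $\delta\le1/2$. Put $m(x)=V'(x)$, so that $|m'|\le\delta$. Here we index the intervals by their upper offset $u>z$. They are $[x+\lambda(u),x+u]$, with $\lambda(u)=\Phi^{-1}(\Phi(u)-\beta)$ and length $d(u)=u-\lambda(u)$. Constants may depend on $\alpha$ and $\eta$, but not on $V$ or $\delta$.

### C.1. The starting rule

For a real number $m$, let $v_m$ solve $\Phi(v_m)+\Phi(v_m+m)=1+\beta$, and put $u_m=v_m+m$. The interval $[-v_m,u_m]$ has midpoint $m/2$. It has probability $\beta$ under both $N(0,1)$ and $N(m,1)$. The function $v_m$ is decreasing, $u_m$ is increasing, both are 1-Lipschitz and exceed $z$, and $u_0=\bar z$. We may assume that $\eta\le\min\{1,(u_{-1}-z)/2\}$.

Define

$$h_u(e)=\frac1{\phi(e)}\int_{-\infty}^e(1_{[\lambda(u),u]}-\beta)\phi,\qquad D(m,u)=\int h_u(e)\phi(e-m)\,de .$$

The function $h_u$ solves Stein's equation (Stein, 1972), and $|h_u|\le\min(\Phi,1-\Phi)/\phi\le2$. Integration by parts and direct differentiation give

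$$\begin{aligned}
mD(m,u)&=\beta-\Phi(u-m)+\Phi(\lambda(u)-m),\\
-\partial_uD(m,u)&=\phi(u-m)\int_0^{d(u)}\exp(-mr)\,dr.
\end{aligned} \tag{C.1}$$

The first identity gives $D(m,u_m)=0$, by continuity also at $m=0$. For $m\ge-1$ and $|r|\le\eta$, the quantities $v_m$ and $d'(u_m+r)$ are bounded, and $d\ge2z$. The second identity therefore shows that $-(m+2)\partial_uD(m,u_m+r)$ lies between two positive constants and is uniformly Lipschitz in $m$.

For $m\ge-1$, let $\pi_m^+$ be the probability density on $[u_m-\eta,u_m+\eta]$ that is constant on each half and under which $D(m,\cdot)$ has mean zero. By the preceding bounds, it is at least $1/C$ on its support and is Lipschitz in $m$ in the $L^1$ norm.

Reflecting the intervals and changing the sign of $m$ gives corresponding laws $\pi_m^-$ for $m\le1$. Let $\pi_m$ equal $\pi_m^+$ for $m\ge1$ and $\pi_m^-$ for $m\le-1$. In between, mix them with weights $(1+m)/2$ and $(1-m)/2$. The starting rule uses $\pi_{m(x)}$ at $x$.

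### C.2. Its surplus

Let $h(m,e)$ and $\varphi(m,e)$ be the $\pi_m$-averages of $h_u(e)$ and $1_{[\lambda(u),u]}(e)-\beta$. Both are bounded and are Lipschitz in $m$, uniformly in $e$. Both have mean zero under $N(m,1)$, by construction and Eq. (C.1).

Given $Y=y$, the error $\xi$ has density $q_y(e)=\exp(-V(y-e))\phi(e)/f(y)$. The surplus $\Psi$ of the starting rule satisfies

$$\frac{\Psi(y)}{f(y)}=\int h(m(y-e),e)q_y(e)\,de,\qquad\frac{\Psi'(y)}{f(y)}=\int\varphi(m(y-e),e)q_y(e)\,de. \tag{C.2}$$

The second derivative of $\log q_y$ lies in $[-1-\delta,-1+\delta]$. Its mode $\mu_y$ solves $\mu_y=m(y-\mu_y)$ and is $2\delta$-Lipschitz in $y$. It follows that

$$\|q_y-\phi(\cdot-\mu_y)\|_1\le C\delta,\qquad E_y|\xi-\mu_y|\le C,\qquad|m(y-e)-\mu_y|\le\delta|e-\mu_y| .$$

Thus both ratios in Eq. (C.2) are at most $C\delta$ in absolute value. Moreover, $\partial_y\log q_y(e)=E_ym(X)-m(y-e)$, so $\|\partial_yq_y\|_1\le C\delta$. Both ratios are therefore also $C\delta$-Lipschitz.

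### C.3. An exact correction

For $u\ge\bar z+\eta/4$, the function $d''$ is bounded, and

$$1\ge d'(u)=1-\frac{\phi(u)}{\phi(\lambda(u))}\ge d_0:=1-\frac{\phi(\bar z+\eta/4)}{\phi(\bar z)}>0 .$$

Put $\gamma=d_0\eta/16$ and $y_j=j\gamma$ for $j\in\mathbb Z$. Take a smooth partition of unity $\chi_j$, consisting of translates supported in $[y_j-\gamma,y_j+\gamma]$. The functions $\psi_j=(\chi_j\Psi)'$ sum to $\Psi'$, and each has integral zero. By Section C.2, $\psi_j/f$ is bounded by $C\delta$ and is $C\delta$-Lipschitz.

Suppose first that $\mu_j:=\mu_{y_j}\ge0$. Let $S_j=[u_{\mu_j}+\eta/4,\,u_{\mu_j}+3\eta/4]$. Let $\kappa_j$ be a translate of a fixed smooth probability density, supported within $\gamma$ of $y_j-d(u_{\mu_j}+\eta/2)$. The map

$$(x,u)\mapsto(a,a')=(x+\lambda(u),\,x+u)$$

is one-to-one on $\mathbb R\times S_j$ and has Jacobian $d'(u)$. By the choice of $\gamma$, the interior of its image contains $\operatorname{supp}\kappa_j\times\operatorname{supp}\psi_j$. Add

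$$W_j(x,u)=1_{S_j}(u)\,\frac{\kappa_j(a)\psi_j(a')d'(u)}{\exp(-V(x))\phi(u)}$$

to the distribution function of $u$ given $x$. For a bounded test function $\zeta$, this changes $\int\zeta cf$ by

$$\iint\kappa_j(a)\psi_j(a')\{\zeta(a)-\zeta(a')\}\,da\,da'=-\int\zeta\psi_j .$$

So the correction subtracts exactly $\psi_j$ from $cf$.

We next check that it is admissible. On the support of $W_j$ we have $|u-\mu_j|\le C$ and $|x-(y_j-\mu_j)|\le C$. Hence $|m(x)-\mu_j|\le C\delta$, and for small $\delta$ the starting density of $u$ is at least $1/C$ on $S_j$. On the same support,

$$W_j=\kappa_j(a)\,\frac{\psi_j(a')}{f(a')}\,\frac{d'(u)}{q_{a'}(u)},\qquad q_{a'}(u)\ge\frac1C,\qquad\Big|\frac{d}{du}\log q_{x+u}(u)\Big|=|E_{a'}\xi-u|\le C .$$

Therefore $|\partial_uW_j|\le C\delta$. At most three indices $j$ contribute at any $(x,u)$.

If $\mu_j<0$, use the reflected construction. It changes only the probabilities of intervals with $u<\bar z$, so the two kinds of correction do not overlap. For small $\delta$, all corrections together leave a probability density for every $x$, without enlarging its support.

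The resulting rule has $c=\beta$ almost everywhere. Its endpoints have no atoms given $x$, so $c$ is continuous and the equality holds everywhere. Its offsets are within a multiple of $\eta$, depending only on $\alpha$, of $-v_{m(x)}$ and $u_{m(x)}$. Rescaling $\eta$ proves (a).

### C.4. The threshold

A standardized normal pair with $\rho\ne0$ can be written as $Y=X+\sigma\xi$, with $\operatorname{Var}X=\rho^2$ and $\sigma^2=1-\rho^2$. Then $\sigma^2V''=(1-\rho^2)/\rho^2$, so (a) applies when $|\rho|$ is close to one. In units of $\sigma$, the length is within $2\eta$ of $u_m+v_m$, where $m$ is centered normal with variance $(1-\rho^2)/\rho^2$. Since $|u_m+v_m-2\bar z|\le2|m|$, the statement about length follows.

Existence is monotone in $|\rho|$. Suppose that $(X,Y)$ has a doubly valid rule, and let $Z$ be an independent normal variable. Given $X+Z$, draw $Z$ from its conditional distribution, apply the old rule to $X$, and translate the interval by $Z$. The coverage event is independent of $(Y,Z)$, and hence of $Y+Z$. This gives a doubly valid rule for $(X+Z,Y+Z)$, and every larger correlation below one arises in this way. Let $\rho^*$ be the infimum of the values of $|\rho|$ for which a doubly valid rule exists.

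Finally, every interval in Eq. (1) contains $[Q_x(\alpha),Q_x(\beta)]$. Every rule therefore has $c(y)\ge P_y(|\xi|\le z)$. Given $Y=y$, the error is $N(\sigma y,\rho^2)$. If $|\rho|<z/\bar z$, this lower bound exceeds $\beta$ on a neighborhood of $y=0$, and the same holds for $\rho=0$. This proves Eq. (6). ∎

## Appendix D. Proof of Theorem 4

Put $Y=\sqrt n\,\theta$. In case (i), let $J_n=\sqrt nK'$, where $K'\subset\Theta$ is a compact interval containing $K$ in its interior. In case (ii), let $J_n=\mathbb R$. We verify (A1)–(A3) with $G=\Phi$. Condition (A1) follows directly from the assumptions on $w$.

Let $y=y_n\in J_n$ and $\Lambda(h)=p_X(y+h)/p_X(y)$. By Taylor's formula, the regularity bounds and Lyapunov's central limit theorem, $\Lambda$ converges in distribution under $P_y$, locally in $C^1$, to $\phi(\xi+h)/\phi(\xi)$.

To control the posterior tails, fix $h_1<h_2$ and put $\bar h=(h_1+h_2)/2$. With $\hat Y=\sqrt n\,\hat\theta_n$,

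$$E[F_X(y+h_1)\{1-F_X(y+h_2)\}]\le P(Y\le y+h_1,\ \hat Y>y+\bar h)+P(Y>y+h_2,\ \hat Y\le y+\bar h).$$

Apply Eq. (7) to both terms. For any fixed $a>0$ and $h$, we have

$$\frac1{f(y)}\int f(v)\exp(-a|v-y-h|)\,dv\to\frac2a .$$

Indeed, $f'/f=O(n^{-1/2})$ everywhere in case (ii). In case (i) this holds within a distance of order $\sqrt n$ from $J_n$. The rest of the integral is then exponentially small in $\sqrt n$, while $f(y)\ge1/(C\sqrt n)$. It follows that

$$\limsup_n E_y\Big[\frac{F_X(y+h_1)\{1-F_X(y+h_2)\}}{p_X(y)}\Big]\le C\exp\{-(h_2-h_1)/C\}. \tag{D.1}$$

The ratios $F_X(y)/p_X(y)$ and $\{1-F_X(y)\}/p_X(y)$ exceed $\int_{-1}^0\Lambda$ and $\int_0^1\Lambda$, respectively. They are thus bounded away from zero in probability. Taking $(h_1,h_2)=(-M,0)$ and $(0,M)$ in Eq. (D.1) shows that the posterior probability outside $[y-M,y+M]$ is small in probability for large $M$. Together with the convergence of $\Lambda$, this proves (A2).

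We turn to the three variables in (A3). The ratio $p_X'(y)/p_X(y)$ is the normalized score plus $f'(y)/f(y)$, so it has bounded second moment. Next,

$$\frac{\min\{F_X(y),1-F_X(y)\}}{p_X(y)}\le2\int_{-M}^0\Lambda+\frac{2F_X(y-M)\{1-F_X(y)\}}{p_X(y)} .$$

The integral is nonnegative and converges in distribution. Its mean tends to $M$, which is also the mean of its limit, so it is asymptotically uniformly integrable. The last term has arbitrarily small limiting mean for large $M$, by Eq. (D.1).

Finally, let $\Lambda_0(v)$ be the likelihood ratio of $y+v$ against $y$. Unit Fisher information gives $E_y(\sqrt{\Lambda_0(v)}-1)^2\le v^2/4$. For $0<h\le1$ and large $n$,

$$\frac1{p_X(y)}\ge\int_0^h\Lambda\ge\frac12\int_0^h\Lambda_0 .$$

If $p_X(y)>8/h$, the average of $\Lambda_0$ over $[0,h]$ is below $1/4$. The average of $(\sqrt{\Lambda_0}-1)^2$ is then at least $1/4$. Markov's inequality gives $P_y(p_X(y)>8/h)\le h^2/3$, which completes (A3). Theorem 1 applies with $t^*=\alpha/2$. ∎

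## Appendix E. Proof of Theorem 5

For a point $(a,a')$, let $\mathrm{NW}=\{x\le a,\ y>a'\}$ and $\mathrm{SE}=\{x>a,\ y\le a'\}$. Every finite measure $\nu$ satisfies

$$\nu(\mathrm{NW})-\nu(\mathrm{SE})=\nu(x\le a)-\nu(y\le a')=\nu(y>a')-\nu(x>a). \tag{E.1}$$

By continuity, a doubly valid increasing band has coverage $\beta$ on every vertical and horizontal line. Since $\beta>1/2$, it contains the conditional median of each such line in its interior.

*Uniqueness.* Let $[L,U]$ and $[\tilde L,\tilde U]$ be doubly valid for $p$. Let $\nu_U$ be the restriction of $p$ to the region between the graphs of $U$ and $\tilde U$, and define $\nu_L$ in the same way. Equal coverage on every line means that $\nu_U$ and $\nu_L$ have the same marginals.

At a point $(a,a')$ belonging to both bands, monotonicity gives $\nu_U(\mathrm{SE})=\nu_L(\mathrm{NW})=0$. Eq. (E.1) then gives $\nu_U(\mathrm{NW})=-\nu_L(\mathrm{SE})$, so both are zero. Consequently,

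$$\tilde L(x)=L(x)\quad\text{whenever }x>a\text{ and }L(x)<a'. \tag{E.2}$$

Taking $a'=Q_a(1/2)$ and varying $a$ shows that the bands coincide.

*Perturbation.* Let $[L,U]$ be doubly valid for $p$. Take a short interval $[x_1,x_2]$, and put $y_i=U(x_i)$ and $B=[x_1,x_2]\times[y_1,y_2]$. Let $k_1$ and $k_2$ be smooth functions, positive on $(x_1,x_2)$ and $(y_1,y_2)$ respectively, and zero elsewhere. Put $k(x,y)=-k_1'(x)k_2'(y)$. Suppose that $\tilde p=p+\varepsilon k$ is positive and has a doubly valid increasing band $[\tilde L,\tilde U]$.

The two densities agree on every vertical or horizontal line that avoids the interior of $B$. By the two forms of Eq. (E.1), Eq. (E.2) therefore remains true at points of both bands with either $a\le x_1$ and $a'\le y_1$, or $a\ge x_2$ and $a'\ge y_2$.

Apply it at the conditional median on the line $x=x_1$ and at the conditional median on the line $y=y_2$. If $B$ is small enough, depending only on $p$, we obtain

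$$\tilde L=L\ \text{ on }[x_1,x_2],\qquad\tilde L^{-1}=L^{-1}\ \text{ on }[y_1,y_2],$$

and the region below the graph of $L$ avoids $B$. Coverage on the lines $x=x_i$ now gives $\tilde U(x_i)=y_i$.

Let $\nu$ be the restriction of $p$ to the part of $B$ above the graph of $U$. Define $\tilde\nu$ from $\tilde p$ and $\tilde U$ in the same way. On each vertical or horizontal line through $B$, the two bands miss the same total mass, and they miss the same mass outside $B$. Thus $\nu$ and $\tilde\nu$ have the same marginals, and they give the same value in Eq. (E.1).

However, at the point $(x,\tilde U(x))$ with $x_1<x<x_2$,

$$\tilde\nu(\mathrm{NW})-\tilde\nu(\mathrm{SE})=\int_{B\cap\mathrm{NW}}p+\varepsilon k_1(x)k_2(\tilde U(x))>\int_{B\cap\mathrm{NW}}p\ge\nu(\mathrm{NW})-\nu(\mathrm{SE}).$$

This is a contradiction. ∎
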